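# Lifted Inference with Real Attributes: A Dichotomy for Extensions of the Linear Order Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted first-order model integration (WFOMI), the variant of model counting in which every domain element also carries a vector of real attributes. Which comparisons between the attributes of two elements permit inference in time polynomial in the domain size? Comparing one attribute by $<$ amounts to the linear order axiom, which is known to be tractable in two-variable logic. Two linear orders are known to be $\#\mathsf P_1$-hard.

In this paper, we classify all finite sets of comparisons that contain the order and are definable by polynomial inequalities, in any dimension, with polynomial conditions on single elements freely available. There are only two cases. In the first, the attribute space can be cut into finitely many pieces and folded onto a line so that all comparisons become a single linear order, and a dynamic program performs inference in polynomial time. In the second, inference is $\#\mathsf P_1$-hard for a fixed sentence and query. For linear arithmetic, the same dichotomy holds for exact WFOMI.

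## 1 Introduction

Lifted inference in statistical relational models is commonly reduced to weighted first-order model counting (WFOMC). A language is *domain-liftable* if that count can be computed in time polynomial in the domain size. The two-variable fragment $\mathbf{FO}^2$ is domain-liftable (Van den Broeck 2011; Van den Broeck et al. 2014), and so is its extension $\mathbf C^2$ by counting quantifiers (Kuželka 2021). With three variables the problem is $\#\mathsf P_1$-hard (Beame et al. 2015).

Tóth and Kuželka (2023) proved that $\mathbf C^2$ stays domain-liftable when one predicate must be a linear order. Predecessor relations of any fixed depth can be added (Zou et al. 2025), as can the successor relation of a second order, but a full second order is $\#\mathsf P_1$-hard (Kuang et al. 2025). Tóth et al. (2026) collect these results and ask how close to a second order one can get.

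In applications, an order usually comes from a quantity such as age, time or position. One then also wants to say "ten years older", "twice as rich" or "within distance $a$". Real quantities are the subject of weighted model integration (Belle et al. 2015), whose propositional tractability boundary was studied by Zeng et al. (2020). Feldstein and Belle (2021) introduced its first-order version and brought lifted algorithms to it. To our knowledge, the comparisons between individuals that preserve liftability have not been classified.

We give that classification for all semialgebraic extensions of the order. Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, **such a set of comparisons is domain-liftable if and only if it can be rewritten, almost everywhere, using unary predicates and one linear order.** This is a converse to the theorem of Tóth and Kuželka. The order obtained by the rewriting is generally different from the original one.

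The criterion is geometric and easy to apply. For example, a continuous version of the ordered ring of Watts and Strogatz (1998) is tractable when its radius is rational and hard when the radius is an irrational algebraic number. Random geometric graphs in two or more dimensions are hard even without an order.

Most of the work lies in the hardness proof. Like Otto (2001) and Kuang et al. (2025), we encode tilings of a grid. However, a second order need not be available, since hardness already occurs with one attribute per element. We build the grid directly from the geometry of the comparisons.

## 2 Background

We write $[n]=\{1,\dots,n\}$. For $\mathbf k\in\mathbb N^p$, $|\mathbf k|$ is the sum of its entries, and $\boldsymbol\delta_j$ is the $j$-th unit vector. We put $0^0=1$. "Null" and "almost" refer to Lebesgue measure.

### 2.1 Semialgebraic Sets

A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities with rational coefficients. Real algebraic constants are definable in this way. The set is *semilinear* if the polynomials have degree at most one. Functions are classified by their graphs.

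We use the following standard facts about both classes (Bochnak et al. 1998; van den Dries 1998).

- They are closed under first-order definitions and admit cylindrical cell decompositions.
- Functions of one variable are piecewise continuous, and constant or strictly monotone on each piece.
- The finite fibres of a set have bounded size.
- Taking the closure adds a set of smaller dimension.
- A nonempty set contains an algebraic point, and a rational point if it is semilinear.

### 2.2 First-Order Logic with Real Attributes

Fix $d\ge1$ and let $U=(0,1)^d$. A *placement* $\mathbf u\in U^n$ gives each element of the domain $[n]$ an attribute vector. The first coordinate $u_1$ of $u\in U$ is its *key*.

**Definition 1.** A *template* $\Gamma$ is a finite set of semialgebraic subsets of $U\times U$. It is *ordered* if it contains the relation $u_1<v_1$.

A *$\Gamma$-sentence* has two variables and no constants. It may use equality, ordinary and counting quantifiers, and the parity quantifier $\oplus$ ("for an odd number of"; see Sun et al. (2026) for modulo counting in WFOMC). Its predicates are of two kinds.

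- *Ordinary* predicates are unary or binary and are interpreted by a possible world $\omega$.
- *Built-in* predicates are interpreted by the placement. They are the relations of $\Gamma$ and arbitrary semialgebraic subsets of $U$.

A sentence is *linear* if all its built-in predicates are semilinear. We assume that $\Gamma$ is closed under complement and converse, which does not change what can be expressed.

### 2.3 Weighted Model Integration and Inference

Weightings $(w,\overline w)$ give weights to true and false ordinary atoms. For a binary predicate these are rational numbers. For a unary predicate they are rational polynomials, evaluated at the attributes of the element. Let $W(\omega,\mathbf u)$ be the product of the weights of all ordinary ground literals of $\omega$.

**Definition 2.** We define
$$\mathsf{WFOMI}(\phi,n,w,\overline w)=\int_{U^n}\ \sum_{\omega:\,(\omega,\mathbf u)\models\phi}W(\omega,\mathbf u)\,d\mathbf u ,$$
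and abbreviate it to $Z(\phi,n)$.

**Example 1.** Let $d=1$, let $<$ be the only built-in predicate, and let the weights be constant. Every ordering of the domain has volume $1/n!$. Hence $n!\,Z(\phi,n)$ is the WFOMC of $\phi$ with the linear order axiom.

Nonlinear constraints can have transcendental volumes, so we specify inference by its precision.

**Definition 3.** Fix a sentence $\phi$, a query sentence $q$ over the same predicates, and weights that are nonnegative on $U$. The *inference* problem takes $n$ and $m$ in unary. It asks whether $Z(\phi,n)>0$ and, if so, for
$$\Pr(q)=Z(\phi\wedge q,n)/Z(\phi,n)$$
with error at most $2^{-m}$. A template is *domain-liftable* if each of its inference problems is solvable in polynomial time.

### 2.4 Reduction to Universal Sentences

The next lemma is a compact form of the reductions of Van den Broeck et al. (2014) and Kuželka (2021). We prove it because we need it for each placement separately.

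**Lemma 1.** *For every $\Gamma$-sentence $\phi$ there is a sentence $\forall x\forall y:\psi$, with $\psi$ quantifier-free, that has the following properties. Its additional predicates are ordinary and have weights $cz^i$ with $c\in\mathbb Q$ and $i\in\mathbb Z$. For every placement, its weighted count is a polynomial in $z$ of degree $O(n^2)$ whose constant term is the weighted count of $\phi$.*

*Proof.* Name the quantified subformulas, from the inside out, by fresh unary predicates. This leaves a universal sentence and conditions $A(x)\Leftrightarrow h(x)\in S$. Here $h(x)$ counts the $y$ that satisfy a quantifier-free formula $\chi(x,y)$, and $S$ is finite, cofinite, or the set of odd numbers.

For either value of $A(x)$, the indicator of the condition is a rational linear combination of $1$, $(-1)^{h}$ and indicators of equations $h=k$. Replace the indicator of $h=k$ by
$$\frac{z^{-k}}{k!}\sum_{i=0}^k(-1)^{k-i}\binom ki(iz)^{h}.$$
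This is $z^{h-k}$ times the number of partitions of an $h$-element set into $k$ blocks. It is therefore a polynomial in $z$ whose constant term is that indicator.

Each condition is now a linear combination of exponentials $\beta^{h(x)}$. Fresh unary predicates select exactly one term for each $x$ and carry its coefficient as their weight. For each term, a fresh binary predicate of weight $\beta$ is defined to hold exactly when $x$ selects that term and $\chi(x,y)$ holds. All new false atoms have weight one. $\square$

By interpolation, $Z(\phi,n)$ is a linear combination of the integrals of the universal sentence at $z=1,2,\dots,O(n^2)$. The coefficients are computable in polynomial time.

### 2.5 Tilings

The class $\#\mathsf P_1$ consists of the $\#\mathsf P$ functions with unary input. Hardness is meant under polynomial-time Turing reductions. A tiling system is a finite set $\mathcal T$ of tiles with lists of permitted horizontal and vertical pairs.

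**Fact 1** (Kuang et al. 2025, Lemma 3.2). *There are a tiling system and tiles $t_1,\dots,t_4$ for which the following problem is $\#\mathsf P_1$-hard. Given $N$ and $1\le\ell\le N-3$ in unary, count the tilings of the $N\times N$ grid whose first row is $t_1t_2t_3^{\ell}t_4^{N-\ell-2}$.*

## 3 Approach

We first give an algorithm for templates that can be folded onto one order. Next, we show that there are only two geometric obstacles to folding. We then turn each obstacle into a grid and combine the results into the dichotomy.

### 3.1 New Algorithm

**Definition 4.** A *folding* of $\Gamma$ consists of finitely many semialgebraic *regions* that partition $U$ up to a null set, and a semialgebraic function $\kappa:U\to[0,1]$ with null level sets. We require that, for almost all $(u,v)$, the truth of every $R(u,v)$ with $R\in\Gamma$ is determined by the regions of $u$ and $v$ and by whether $\kappa(u)<\kappa(v)$.

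Fix a folding and add its regions to the vocabulary. A *cell* is a truth assignment to all atoms in the single variable $x$. The built-in literals of a cell $C_j$ define a set $U_j\subseteq U$, and its ordinary literals have a polynomial weight $w_j(u)$. We discard the cells with null $U_j$, so that every cell determines a region. Define the *density* $\rho_j$ by
$$\int_0^s\rho_j=\int_{U_j\cap\{\kappa<s\}}w_j(u)\,du .$$

**Lemma 2.** *The density $\rho_j$ exists and is analytic outside a finite set. In time polynomial in $m$, one can compute a piecewise polynomial function with rational coefficients and breakpoints that is within $2^{-m}$ of $\rho_j$ in $L^1[0,1]$. If $U_j$ and $\kappa$ are semilinear, then $\rho_j$ is itself such a function.*

The proof is in Appendix A.

Consider a sentence $\forall x\forall y:\psi$, and let $C_1,\dots,C_p$ be the cells that satisfy $\psi(x,x)$. Take distinct elements $x$ in $C_j$ and $y$ in $C_l$, where $x$ has the larger value of $\kappa$. The folding determines the built-in atoms between them. Let $r_{jl}$ be the total weight of the assignments to the ordinary atoms between them that satisfy $\psi(x,y)\wedge\psi(y,x)$.

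The algorithm below is the recurrence of Tóth and Kuželka (2023), with functions of one real variable as table entries.

**Algorithm 1** (IncrementalWFOMI)

1. Set $T_{\mathbf 0}(s)=1$.
2. For $i=1,\dots,n$ and every $\mathbf k\in\mathbb N^p$ with $|\mathbf k|=i$, set
$$T_{\mathbf k}(s)=\sum_{j:\,k_j>0}\ \prod_{l=1}^p r_{jl}^{(\mathbf k-\boldsymbol\delta_j)_l}\int_0^s\rho_j(t)\,T_{\mathbf k-\boldsymbol\delta_j}(t)\,dt .$$
3. Return $n!\sum_{|\mathbf k|=n}T_{\mathbf k}(1)$.

**Theorem 1.** *Every template with a folding is domain-liftable. If the folding is semilinear, then the WFOMI of every linear $\Gamma$-sentence, with weights of any sign, is rational and can be computed exactly in time polynomial in $n$.*

*Proof.* For almost every placement, the values of $\kappa$ are distinct. Sorting the elements by these values gives, for any sentence $\phi$,
$$Z(\phi,n)=n!\sum_{j_1,\dots,j_n}c(j_1,\dots,j_n)\int_{0<s_1<\dots<s_n<1}\prod_{a=1}^n\rho_{j_a}(s_a)\,d\mathbf s.\tag{1}$$
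Here $c(j_1,\dots,j_n)$ is the total weight of the assignments to the remaining ordinary atoms that complete the given cells to a model.

For a universal sentence, $c(j_1,\dots,j_n)=\prod_{a<b}r_{j_bj_a}$. By induction on $|\mathbf k|$, the entry $T_{\mathbf k}(s)$ is the sum of the terms with $k_j$ occurrences of each cell $C_j$, with the upper limit $1$ replaced by $s$. Thus Algorithm 1 evaluates (1).

*Running time.* Suppose that the densities are rational piecewise polynomials, and that they and the $r_{jl}$ have total size $\Lambda$ in dense encoding. There are $O(n^p)$ table entries. All have the common breakpoints of the densities and degree $O(n\Lambda)$. Passing from $i$ to $i+1$ multiplies a common denominator, and a bound on the numerators, by numbers with $\mathrm{poly}(n,\Lambda)$ bits. The algorithm therefore runs in time $\mathrm{poly}(n,\Lambda)$. With Lemmas 1 and 2, this proves the semilinear claim.

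*Approximation.* Changing each density by at most $\eta\le1$ in $L^1$ changes an integral in (1) by at most $n\eta(1+\max_j\|\rho_j\|_1)^n$. The other factors in (1), the number of terms and the interpolation coefficients are bounded by $2^{\mathrm{poly}(n)}$. The parameter $z$ only multiplies each density by a rational number. So Lemmas 1 and 2 give $Z(\phi,n)$ with error $2^{-m}$ in time $\mathrm{poly}(n,m)$.

*Division.* It remains to show that, for nonnegative weights, $Z(\phi,n)$ is either zero or at least $2^{-O(n^2)}$. Apply (1) to $\phi$ itself. All terms are nonnegative, and a nonzero coefficient $c$ is at least $2^{-O(n^2)}$.

Cut $(0,1)$ into finitely many intervals on which all densities are analytic. In each interval, fix a closed subinterval of positive length on which every density that does not vanish identically on the interval is positive. If an integral in (1) is nonzero, there is a nondecreasing assignment of $s_1,\dots,s_n$ to intervals on which their densities do not vanish identically. Restricting to the fixed subintervals bounds the integral below by $\gamma^n/n!$ for a constant $\gamma>0$. Polynomial precision thus suffices for both the zero test and the quotient. $\square$

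#### A Worked Example

Let $d=1$ and $\phi=\forall x\forall y:Near(x,y)$, where $Near$ is the relation $|u-v|<1/2$. Take the regions $(0,\frac12)$ and $(\frac12,1)$, and let $\kappa(u)=u\bmod\frac12$. Two elements of the same region are always near. An element of the first region is near an element of the second exactly when it has the larger value of $\kappa$.

There are two cells, with $r_{11}=r_{22}=r_{12}=1$ and $r_{21}=0$. Both densities are the indicator function of $(0,\frac12)$. The recurrence gives $T_{\mathbf k}(s)=s^{|\mathbf k|}/|\mathbf k|!$ for $s\le\frac12$, and the algorithm returns $(n+1)/2^n$. This agrees with the classical formula for the probability that $n$ uniform points have range below $1/2$.

### 3.2 Walls and Orbits

Fix a finite list $\mathcal F$ of irreducible polynomials in $\mathbb Q[u,v]$ whose signs determine the relations of $\Gamma$. We close it under negation and under swapping $u$ and $v$. We include $v_1-u_1$ if $\Gamma$ is ordered, and use linear polynomials if $\Gamma$ is semilinear. The results below hold for every such list.

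**Definition 5.** A polynomial $F\in\mathcal F$ is a *wall* at $(u,v)\in U\times U$ if

- $F(u,v)=0$, $\nabla_uF(u,v)\ne0$ and $\nabla_vF(u,v)\ne0$; and
- near $(u,v)$, some $R\in\Gamma$ holds where $F>0$ and fails where $F<0$.

The wall is *oblique* if $\nabla_uF(u,v)$ is not a multiple of $(1,0,\dots,0)$.

**Definition 6.** The *key graph* $\mathcal G$ is the closure in $(0,1)^2$ of the set of pairs $(u_1,v_1)$ such that there is a wall at $(u,v)$. We view it as an undirected graph with vertex set $(0,1)$. Its connected components, in the graph-theoretic sense, are the *orbits*. The orbits are *bounded* if their sizes have a common finite bound.

The key graph is semialgebraic, and it is semilinear if $\Gamma$ is.

**Lemma 3.** *Suppose that $\Gamma$ has no oblique wall.*

*(a) Near a point where $F$ is a wall, its zero set is $\{v_1=g(u_1)\}$ with $g$ continuous and strictly monotone. The key graph has bounded degree.*

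*(b) Up to a null set, $U$ is a finite disjoint union of open semialgebraic pieces $P$, whose keys fill open intervals $I_P$, with the following property. If $O\subseteq I_P\times I_Q$ is open, connected and disjoint from $\mathcal G$, then every $R\in\Gamma$ is almost everywhere constant on*
$$\{(u,v)\in P\times Q:(u_1,v_1)\in O\}.\tag{2}$$

*Proof.* (a) The polynomial $F$ is also a wall at all nearby zeros. Neither these walls nor their converses are oblique. Hence, when we solve $F=0$ for $v_1$, the derivative with respect to $u_1$ is nonzero and all other derivatives vanish.

The key pairs of walls therefore form a countable union of strictly monotone arcs. Their fibres are countable and semialgebraic over $\mathbb R$, hence finite and of bounded size. The closure adds only finitely many points.

(b) Let $Y$ be the set of $u$ for which $F(u,v)=0$, $\nabla_uF\neq0$ and $\nabla_vF=0$ for some $v\in U$ and $F\in\mathcal F$. These are critical values of the projection from the smooth part of $\{F=0\}$ to $U$. By Sard's theorem, $Y$ is null.

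Take as pieces the open cells of a cylindrical decomposition of $U$ compatible with $Y$. They avoid $Y$, and each is homeomorphic to $I_P\times(0,1)^{d-1}$ by a map that preserves keys. So the set (2) is open and connected.

Remove from (2) the points at which two nonproportional members of $\mathcal F$ vanish, or one member vanishes together with its gradient. By irreducibility these form a closed semialgebraic set of codimension at least two, so the remainder is connected.

Near a remaining point, $R$ is almost everywhere constant unless it takes different values on the two sides of a smooth hypersurface $F=0$. In that case both partial gradients of $F$ are nonzero, since $u,v\notin Y$. Then $F$ or $-F$ is a wall, contradicting $O\cap\mathcal G=\emptyset$. Connectedness finishes the proof. $\square$

**Lemma 4.** *A template with no oblique wall and with bounded orbits has a folding. The folding is semilinear if the template is.*

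*Proof.* Two points of an orbit are joined by a path of bounded length. Hence $\kappa_0(s)$, the least element of the orbit of $s$, is a semialgebraic function with finite fibres. Cut $(0,1)$ into finitely many open intervals $J$ on which $\kappa_0$ is continuous and strictly monotone, cutting also at the endpoints of all $I_P$.

Take the nonempty sets $P\cap\{u_1\in J\}$ as regions, and let $\kappa(u)=\kappa_0(u_1)$. Every edge $(s,t)$ of $\mathcal G$ satisfies $\kappa_0(s)=\kappa_0(t)$. So the open set
$$\{(s,t)\in J\times J':\kappa_0(s)<\kappa_0(t)\}$$
avoids $\mathcal G$. It is connected, being homeomorphic to the intersection of a rectangle and a half-plane. The same holds for the reverse inequality, and Lemma 3(b) applies to both sets. All the constructions preserve semilinearity. $\square$

### 3.3 Enforcing a Grid

From now on, claims about all models disregard a null set of placements. Counting quantifiers can state that a fresh binary predicate is a bijection, or a $k$-to-one surjection, between two definable sets. We use this to compare the sizes of sets.

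Neighbouring positions of our grids will not always be joined by an atom. It is enough that one position can read the unary predicates of the other.

**Definition 7.** Suppose that each model of a sentence determines a partial map $\pi$ on its domain. The map is *readable* if there is a sentence with fresh predicates, among them unary $B$ and $B'$, that has the following property. Every model, with any interpretation of $B$, has exactly one expansion satisfying it. In that expansion, $B'(x)$ holds if and only if $\pi(x)$ is defined and $B(\pi(x))$ holds.

A linear order on a definable set is *accessible* if its last element is definable and its predecessor map is readable.

The unary predicates along an accessible order form a word.

**Lemma 5.** *Any monadic second-order (MSO) property of this word can be imposed by adding a sentence with fresh predicates. Any MSO-definable set of its positions can be named by a predicate, with a unique expansion.*

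*Proof.* An MSO property of words is recognized by a deterministic finite automaton (Büchi 1960). Record by unary predicates its state after each position. Read the state of the predecessor, using the initial state if there is none, and impose the transition rule. Require an accepting state at the last position. The run is unique. To name the set defined by $\alpha(x)$, apply this to the property $\forall x:A(x)\Leftrightarrow\alpha(x)$. The state predicates and $A$ are required to be false outside the ordered set. $\square$

**Definition 8.** A *row system* is a set $M$ with an accessible order, cut into consecutive *rows* of length at least two. One end of each row is marked $Start$ and the other $Stop$. Positions in a row are counted from $Start$. Some rows are marked as *roots*. A readable map $\pi$ sends each non-root row bijectively onto a row, its *parent*, and preserves positions.

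A $\Gamma$-sentence $\sigma$ is a *skeleton* if there is an integer $K$ such that:

1. Every model of $\sigma$ carries a row system.
2. For each $N\ge2$, on some domain of size at most $KN^2$, a set of placements of positive measure admits a model with $N$ rows of length $N$. These rows can be listed so that the first is the only root and each is the parent of the next.

**Lemma 6.** *If $\Gamma$ has a skeleton, then there are $\Gamma$-sentences $\phi$ and $q$ for which inference with all weights equal to one is $\#\mathsf P_1$-hard. They use only the built-in predicates of the skeleton and of its reading sentences.*

*Proof.* Relativize $\sigma$ and its reading sentences to a fresh unary predicate, with their ordinary predicates false elsewhere. This allows unused elements. Using Lemma 5, add the following conditions.

- There is exactly one root, and its length equals the number of rows.
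- Each row has exactly one element marked $Diag$. In the root it is the $Start$ element. If $\pi(x)$ is marked, then $x$ has a next element in its row, and that element is marked. Some $Stop$ element is marked.
- A predicate $Input$ marks an interval of the root that begins at position three. A set $Extra$ has the same size as $Input$. The number of elements outside $Extra$ is $K|M|$.

Call the resulting sentence $\phi_0$. The position of $Diag$ in a non-root row exceeds its position in the parent by one. Following parents therefore always leads to the root, and all rows have the same length $N'$. A row with $Diag$ at position $N'$ has $N'$ distinct ancestors, including itself. These are all the rows, so $M$ is an $N'\times N'$ grid.

The domain has size $KN'^2+|Input|$, with $|Input|<N'$. Hence, for $n=KN^2+\ell$ with $N$ and $\ell$ as in Fact 1, every model has $N'=N$ and $|Input|=\ell$. By the second property of a skeleton, $Z(\phi_0,n)>0$.

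Obtain $\phi$ from $\phi_0$ by giving each element of $M$ exactly one tile and the other elements none. Read the tiles through $\pi$. By Lemma 5, define a predicate $Bad$ that marks the violations of the horizontal constraints, the vertical constraints and the prescribed first row. Let $q=\forall x:\neg Bad(x)$.

Every model of $\phi_0$ has exactly $|\mathcal T|^{N^2}$ expansions to a model of $\phi$, one for each choice of tiles. Therefore
$$\Pr(q)=\frac{\text{number of tilings}}{|\mathcal T|^{N^2}}.$$
Precision $m=O(N^2)$ recovers the numerator. $\square$

The volume of the placements that form a grid cancels in this quotient. We need neither to compute it nor to bound it.

### 3.4 Two Independent Walls

The first hardness theorem does not assume an order.

**Theorem 2.** *Suppose that $\Gamma$ has walls $F$ at $(u^0,v^0)$ and $F'$ at $(u^0,\tilde v^0)$ whose gradients in $u$ are linearly independent. Then $\Gamma$ has a $\#\mathsf P_1$-hard inference problem with unit weights. Its sentences are linear if $\Gamma$ is semilinear.*

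*Proof.* We may take the three points to be algebraic, and rational in the semilinear case. We construct a skeleton in four steps.

*Step 1: approximate comparisons.* Let $R$ be the relation belonging to $F$. Choose a signed coordinate vector $e$ in the variables $v$ along which the derivative of $F$ at $(u^0,v^0)$ is negative. Write $v=v^0+se+y$ with $y\perp e$.

By the implicit function theorem, near $(u^0,v^0)$ the sign of $F$ is that of $\hat f(u,y)-s$, for an analytic semialgebraic function $\hat f$. Put $f(u)=\hat f(u,0)$. Locally, $|\hat f(u,y)-f(u)|\le L|y|$ for a positive integer $L$.

Define $g$ from $F'$ in the same way. Then $f(u^0)=g(u^0)=0$, and their gradients at $u^0$ are independent. So $(f,g)$ maps every neighbourhood of $u^0$ onto a neighbourhood of the origin. Fix a small box around $u^0$ and a small rational $\varepsilon<1/2$. Let $A$ be the part of the box where $0<f,g<\varepsilon$, and let
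$$H=\{v^0+se+y:\ 0<s<\varepsilon,\ |y|<s^2/L\}.$$

For $u,u'\in A$, write $u\lhd_f u'$ if some $v\in H$ satisfies $\neg R(u,v)\wedge R(u',v)$. Such a witness gives $f(u)<s+s^2$ and $f(u')>s-s^2>s/2$. With $\nu(t)=t+8t^2$, we obtain
$$f(u)<f(u')\ \Longrightarrow\ u\lhd_fu'\ \Longrightarrow\ f(u)\le\nu(f(u')).\tag{3}$$
For the first implication, take $y=0$ and $s$ strictly between the two values. This witness is *stable*, meaning that all its conditions survive small perturbations of the points involved. Define $\lhd_g$ likewise.

In the semilinear case, write $F=f(u)-h(v)$ with $f,h$ affine and $f(u^0)=h(v^0)=0$. Take for $H$ a small rational box around $v^0$, and choose $\varepsilon$ with $(0,\varepsilon)\subseteq h(H)$. Treat $F'$ in the same way. Then (3) holds with $\nu(t)=t$.

*Step 2: tests without error.* For $\lambda\in\{1,2,\frac12\}$, say that $(u,u')$ *passes test $\lambda$* if there are $z,z'\in A$ with
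$$u\lhd_fz\lhd_gz'\lhd_fu',\qquad\lambda\nu(f(z))<g(z),\qquad\nu(\nu(g(z')))<f(z').$$
The last two conditions are unary built-in predicates. By (3), passing the test implies
$$\lambda f(u)\le\lambda\nu(f(z))<g(z)\le\nu(g(z'))<\nu^{-1}(f(z'))\le f(u').\tag{4}$$

Conversely, fix $a,a'>0$ with $\lambda a<a'$. Choose $b_1>a$ and $b_2,b_3,b_4$ with $\lambda b_1<b_2<b_3<b_4<a'$. For small $\eta>0$, take $z$ with $(f,g)=\eta(b_1,b_2)$ and $z'$ with $(f,g)=\eta(b_4,b_3)$. Since $\nu(t)/t\to1$ as $t\to0$, any pair in $A$ with $f(u)=\eta a$ and $f(u')=\eta a'$ passes test $\lambda$ stably once $\eta$ is small enough.

*Step 3: links.* The witnesses of a test form a path with five inner points. Every condition concerns one point or two consecutive points. Given two definable sets of elements with attributes in $A$, introduce five sets of helper elements and six bijections that lead from the first set, through the helpers, to the second. Impose the conditions of test $\lambda$ on these sets and bijections.

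We call the composite bijection a *$\lambda$-link*. Each of its pairs satisfies $\lambda f(u)<f(u')$ by (4). Its inverse is readable, by copying a predicate along the six bijections.

*Step 4: the skeleton.* Let $M$ be a set of elements with attributes in $A$. Require a $1$-link $Next$ from all but one element of $M$ onto all but one element of $M$. Since $f$ increases along it, $Next$ has no cycle and is a single path. Thus the order of $M$ by $f$ is accessible.

Cut $M$ into rows that start at their lowest elements, and make the first row the only root. Let $M^-$ be $M$ without its last row, and $M^+$ be $M$ without its first row. Require:

- a $2$-link $Down$ from $M^-$ onto $M^+$ that preserves $Start$ and its negation;
- a $\frac12$-link $Back$ from all but one element of $M^+$ onto all but one element of $M^-$.

Place a copy of each $x\in M^-$ at the real number $2f(x)$, and a separate copy of each $y\in M^+$ at $f(y)$. Both links move strictly to the right. Every copy has at most one incoming and one outgoing edge, and exactly one copy has no incoming edge. The copies therefore form a single increasing path, on which $Down$ and $Back$ alternate.

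It follows that $Down$ preserves the order. As it also preserves $Start$, it maps rows onto rows. So $\pi=Down^{-1}$ gives a row system.

Finally, given $N$, choose $\gamma>1$ with $\gamma^{N-1}<2<\gamma^N$. Take elements $x_0,\dots,x_{N^2-1}$ with $f(x_i)=\eta\gamma^i$, in rows of length $N$. Put
$$Next(x_i)=x_{i+1},\qquad Down(x_i)=x_{i+N},\qquad Back(x_{i+N})=x_{i+1},$$
leaving $Back$ undefined at the last element. For small $\eta$, all these pairs pass their tests stably by Step 2. This gives an open set of placements on at most $16N^2$ elements, and Lemma 6 applies. $\square$

### 3.5 Unbounded Orbits

We next place one row near each vertex of a long path in the key graph, and copy each row to the next across a wall. There is a difficulty. For a relation such as $u<v<2u$, long paths approach a point where two walls meet, and finitely many unary predicates cannot isolate either wall there. We therefore copy across several walls at once and use parity to tell the copies apart.

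Assume that $\Gamma$ has no oblique wall, and fix the pieces of Lemma 3.

**Definition 9.** A *channel* consists of a relation $R\in\Gamma$, pieces $P$ and $Q$, open semialgebraic intervals $I\subseteq I_P$ and $J\subseteq I_Q$, and continuous functions $f_1<\dots<f_k$ from $I$ to $J$ whose graphs lie in $\mathcal G$. The functions are either all strictly increasing or all strictly decreasing. For almost all $(u,v)\in P\times Q$ with keys in $I\times J$, we require
$$R(u,v)\iff|\{j:f_j(u_1)<v_1\}|\text{ is odd}.\tag{5}$$
The channel *carries* the edges $(s,f_j(s))$ with $s\in I$.

**Lemma 7.** *There are finitely many channels that together carry all edges $(s,t)$ of $\mathcal G$ with $s$ outside a finite set. They are semilinear if $\Gamma$ is.*

*Proof.* The key graph is symmetric and has finite fibres. So we can cut $(0,1)$ into finitely many open intervals $I$ over which it consists of the graphs of continuous strictly monotone functions $g_1<\dots<g_r$. We may also assume that $I$ and every $g_i(I)$ are contained in, or disjoint from, each $I_P$.

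Fix $I$ and one of its functions $g$. All but finitely many points of the graph of $g$ are key pairs of walls. Choose such a wall, with relation $R$. By Lemma 3(a), its zero set is locally $\{v_1=g(u_1)\}$. Almost every point of that hypersurface lies in a product of pieces. Choose one, lying in $P\times Q$.

By Lemma 3(b), the restriction of $R$ to $P\times Q$ is almost everywhere constant over each of the bands into which the graphs cut $I\times I_Q$. Its values over the two bands adjacent to $g$ differ.

Put $J=g(I)$. No $g_i$ with the opposite direction of monotonicity takes a value in $J$. For instance, if $g$ increases and $g_i>g$ decreases, then for all $s,s'\in I$,
$$g_i(s)\ge g_i(\max(s,s'))>g(\max(s,s'))\ge g(s').$$
The other cases are symmetric.

Keep $J$ fixed and cut $I$ further, so that on each subinterval every $g_i$ stays inside $J$ or stays outside it. Let the $f_j$ be those that stay inside and across which $R$ changes its value. They include $g$. After complementing $R$ if necessary, (5) holds. $\square$

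**Theorem 3.** *Let $\Gamma$ be an ordered template with no oblique wall and with unbounded orbits. Then $\Gamma$ has a $\#\mathsf P_1$-hard inference problem with unit weights. Its sentences are linear if $\Gamma$ is semilinear.*

*Proof.* We again construct a skeleton.

*Step 1: the sets.* Require a bijection, from all but one element onto all but one element, along which keys increase. It is the successor relation of the key order (cf. Tóth and Kuželka 2023; Kuang et al. 2025). The key order is therefore accessible. By Lemma 5, so is its restriction to any definable set.

Introduce a set $M$, cut into rows along the key order. Each row may start at either end, and some rows are roots. Let $\mathcal C$ contain three copies of each channel from Lemma 7. For each $c\in\mathcal C$, with data $R,P,Q,I,J,f_1,\dots,f_k$, introduce three sets.

- The *senders* $X_c$ form a union of rows. Their attributes lie in $P$, with keys in $I$.
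- The *receivers* $Y_c$ form a union of rows. The sets $Y_c$ partition the non-root rows.
- The *detectors* $D_c$ lie outside $M$. Their attributes lie in $Q$, with keys in $J$, and $|D_c|=k|X_c|+1$.

*Step 2: separating the copies.* Fix $c$. A sender with key $s$ *owns* the $k$ *marks* $f_1(s),\dots,f_k(s)$. Marks are real numbers, counted with multiplicity, and are not domain elements. A *gap* is the interval between the keys of two consecutive detectors. For a unary predicate $B$, define on detectors
$$Par_B(y)\iff\oplus x:\ X_c(x)\wedge B(x)\wedge R(x,y).$$
By (5), this is the parity of the number of marks below the key of $y$ whose owners satisfy $B$.

Require that $Par_M$ differ on consecutive detectors. Then each of the $k|X_c|$ gaps contains a mark. There are only $k|X_c|$ marks, so each gap contains exactly one, and no mark lies outside the gaps. Every gap thus has an owner, and

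$$\text{the owner of a gap satisfies }B\iff Par_B\text{ differs at the two ends of the gap.}\tag{6}$$

By (6) and Lemma 5, we can now impose MSO conditions that mention the unary predicates of owners.

Each row of senders has $k$ *images*, one under each $f_j$. If the $f_j$ increase, every image opens with a mark of the row's lowest element and closes with a mark of its highest. If they decrease, the roles are reversed for all images.

Require that the gaps owned by lowest elements of rows alternate with those owned by highest elements. The leftmost mark opens an image, so at most one image is open at any point. Hence the gaps split into consecutive *blocks*, each containing exactly one image. The blocks are MSO-definable from their opening and closing gaps.

*Step 3: the parent map.* Require that each row in $Y_c$ consist of exactly one element from each gap of some block of $c$. Require also that its $Start$ element lie in a gap owned by a $Start$ element. For $x\in Y_c$, let $\pi(x)$ be the owner of the gap of $c$ that contains the key of $x$.

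Then $\pi$ maps each non-root row monotonically and bijectively onto a row, and it maps $Start$ to $Start$. So it preserves positions. It is readable by (6) and Lemma 5. Every model therefore carries a row system.

*Step 4: existence of grids.* The key graph has bounded degree and unbounded components, so it contains arbitrarily long shortest paths. By passing to a subpath, we obtain a shortest path $s_1,\dots,s_N$ that avoids the finite exceptional set of Lemma 7. Choose a channel carrying $(s_i,s_{i+1})$, and let $c_i$ be its copy number $i\bmod3$.

If $c_i=c_{i'}$ and $i\ne i'$, then $s_i$ and $s_{i'}$ are at distance at least three and have no common neighbour. Hence, for each $c$, the numbers $f_j(s_i)$ with $c_i=c$ and $j\in[k]$ are pairwise distinct.

Give the first row $N$ distinct keys close to $s_1$. Obtain the keys of row $i+1$ by applying to row $i$ the function of $c_i$ that sends $s_i$ to $s_{i+1}$. Carry the marks $Start$ and $Stop$ along. Put row $i$ in $X_{c_i}$ and row $i+1$ in $Y_{c_i}$. If the first row is close enough to $s_1$, then the rows occupy disjoint intervals, and so do the images belonging to any one $c$.

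For each $c$, put a detector between every two consecutive marks and one at each end, all inside $J$. An unused channel gets a single detector. Choose all keys distinct. Since the keys of a piece $P$ fill $I_P$, we can complete them to attributes in the required pieces.

The relative order of all keys, and the order of marks and detectors in each channel, survive small perturbations. So almost every placement in an open set admits the intended model. It has $O(N^2)$ elements, and Lemma 6 applies. $\square$

The reduction never has to find the path $s_1,\dots,s_N$. It uses only its existence.

### 3.6 The Dichotomy

**Theorem 4.** *Let $\Gamma$ be an ordered template.*

1. *If $\Gamma$ has no oblique wall and has bounded orbits, then it has a folding and is domain-liftable.*
2. *Otherwise, inference is $\#\mathsf P_1$-hard for some fixed $\Gamma$-sentence and query with unit weights.*

*If $\Gamma$ is semilinear, then exact WFOMI of linear $\Gamma$-sentences takes polynomial time in the first case and is $\#\mathsf P_1$-hard in the second.*

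*Proof.* The first case follows from Lemma 4 and Theorem 1. If there is an oblique wall at $(u^0,v^0)$, apply Theorem 2 to it and to the wall $v_1-u_1$ at $(u^0,u^0)$. If there is none and the orbits are unbounded, apply Theorem 3. For semilinear $\Gamma$, the folding is semilinear and the hard sentences are linear. Two exact WFOMI values determine $\Pr(q)$. $\square$

**Corollary 1.** *Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, an ordered template is domain-liftable if and only if it has a folding.*

**Remark 1.** Suppose that weights may vary between oracle calls, as is customary for WFOMC. By Lemma 1, the hardness of exact WFOMI then holds already for universally quantified $\mathbf{FO}^2$ sentences, with neither counting nor parity quantifiers.

## 4 Applications

In the first four examples, each element has one attribute $t(x)\in(0,1)$ and the template includes its order. No wall can be oblique, so only the orbits matter. "Hard" means that the template has a $\#\mathsf P_1$-hard inference problem.

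**Temporal constraints.** Take finitely many comparisons $\pm t(x)\pm t(y)<c$ whose constants are rational, with common denominator $b$. The orbit of $s$ lies in $\pm s+\frac1b\mathbb Z$ and has at most $2b$ points. The template is domain-liftable. For difference constraints, the folding is the ordering of fractional parts familiar from timed automata (Alur and Dill 1994).

**Ratios.** The comparison $t(x)>2t(y)$ is hard, since the orbit of $s$ contains every $s/2^i$. Suppose instead that the compared quantity ranges over $(a,1)$ for a rational $a>0$. Orbits then have at most $1+\log_2(1/a)$ points, and the rescaled template is domain-liftable.

**Ring lattices.** Tóth and Kuželka (2023) performed inference on a Watts–Strogatz-like graph whose underlying ring has degree two. Consider instead the ring in which two elements are adjacent when their distance in $\mathbb R/\mathbb Z$ is below an algebraic number $a\in(0,\frac12)$. Expected degrees now grow linearly with $n$. The key graph joins $s$ to $s\pm a\bmod1$. Hence the template is domain-liftable if $a$ is rational and hard otherwise. Random shortcuts can be added as an ordinary predicate.

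**Two distance thresholds.** Take $|t(x)-t(y)|<a$ and $|t(x)-t(y)|<b$ with algebraic $a,b\in(0,1)$. This template is domain-liftable if $a/b$ is rational or $a+b>1$, and hard otherwise.

Indeed, if $a/b$ is rational, each orbit lies in a translate of a fixed discrete subgroup of $\mathbb R$. Otherwise, consider the irrational rotation by $a$ of the circle $[0,a+b)$, which sends $s$ to $s+a$ or $s-b$. If $a+b\le1$, its orbits that avoid $0$ give infinite paths in $\mathcal G$. If $a+b>1$, every edge of $\mathcal G$ other than a loop is a step of the rotation. The rotation enters $(1,a+b)$ within a bounded number of steps, so the orbits of $\mathcal G$ are bounded.

**Random geometric graphs.** For $d\ge2$ and rational $a\in(0,\frac12)$, the single relation $\|u-v\|_2<a$ is hard, with no order in the template. Apply Theorem 2 to the centre of the cube and its translates by $a$ along two coordinate axes.

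## 5 Conclusion

We classified the semialgebraic extensions of the linear order axiom in two-variable logic. Each either folds onto one linear order, in which case IncrementalWFOMI gives polynomial-time inference, or has a $\#\mathsf P_1$-hard inference problem.

The hardness proofs use unary conditions on attributes, and we have not classified languages that forbid them. For templates without an order, Theorems 1 and 2 still apply but do not cover every case. We also leave open whether boundedness of the orbits is decidable from a description of the template.

## Appendix A: Computing the Densities

The nonlinear part of Lemma 2 rests on two known results. Neither is used for linear sentences or for hardness.

**Fact 2** (Picard–Fuchs equations; see Belkale and Brosnan 2003, and Deligne 1970 for regularity). *For a compact semialgebraic set $C$, the function $\Phi(z)=\int_C(z-x_1)^{-1}dx$ satisfies, for large $|z|$, a nonzero homogeneous linear differential equation. The coefficients are polynomials over the algebraic numbers, and all singular points are regular.*

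**Fact 3** (Lairez et al. 2019, Theorem 1). *The volume of a fixed compact set defined by a conjunction of non-strict rational polynomial inequalities can be computed with error $2^{-m}$ in time polynomial in $m$.*

Splitting by sign conditions extends Fact 3 to every bounded semialgebraic set.

*Proof of Lemma 2.* In the semilinear case, split $U_j$, up to a null set, into rational polytopes on which $\kappa$ is affine and nonconstant. On each, make $\kappa$ the first coordinate and take a linear cylindrical decomposition. Integrating out the other coordinates between affine bounds gives a rational piecewise polynomial.

In general, split $U_j$ by the sign of $w_j$, so that we may assume $w_j\ge0$. The function
$$V(s)=\int_{U_j\cap\{\kappa<s\}}w_j(u)\,du$$
is nondecreasing, and it is continuous because $\kappa$ has null level sets. Apply Fact 2 to the closure of
$$\{(s,u,y):u\in U_j,\ \kappa(u)<s<1,\ 0<y<w_j(u)\}.$$
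Here $\Phi(z)=\int_0^1V(s)(z-s)^{-1}ds$, so the equation holds throughout $\mathbb C\setminus[0,1]$.

Let $\Sigma$ consist of $0$, $1$ and the finite singular points of the equation. Away from $\Sigma$, the function $\Phi$ continues analytically across $(0,1)$ from either side. By Stieltjes inversion, $V$ is a constant multiple of the difference of the two continuations. Thus, on each component $(a,b)$ of $(0,1)\setminus\Sigma$, the function $V$ is an analytic solution of the same equation. Being continuous and monotone, $V$ is then the integral of $\rho_j=V'$.

Near a regular singular point, solutions have convergent expansions in powers and logarithms. By continuity, $V(a+\eta)-V(a)=O(\eta^c)$ for some $c>0$, and likewise at $b$. We may therefore replace $\rho_j$ by zero within distance $2^{-c'm}$ of the endpoints, for a suitable constant $c'$.

On the rest of $(a,b)$ we use the classical Taylor method. Let $r$ be the order of the equation and $\delta(s)$ the distance from $s$ to $\Sigma$. Start at a fixed rational point $s_0\in(a,b)$. Move in both directions by steps whose lengths are powers of two between $\delta/16$ and $\delta/4$. After $O(m)$ steps, the required range is covered.

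Consider the disc of radius $\delta/2$ around one of these points. By regularity, the coefficient of $V^{(r-i)}$ in the monic equation is $O(\delta^{-i})$ there. After rescaling the disc to unit size, the coefficients are uniformly bounded. By Grönwall's inequality, the vector $(V,\delta V',\dots,\delta^{r-1}V^{(r-1)})$ of any solution is bounded on the disc by a constant times its norm at the centre.

Each step therefore amplifies values and errors by at most a constant factor. By Cauchy's estimates, Taylor polynomials of degree $O(m)$ suffice on the half-size discs. Their coefficients are obtained recursively from the equation, with polynomially many bits of working precision. Their derivatives, with coefficients rounded to rationals, give the required approximation.

It remains to compute the initial vector at $s_0$. Fix $r$ rational points of $(a,b)$ at which evaluation is injective on the solution space. Such points exist because the rationals are dense. The values of $V$ there are volumes of fixed bounded semialgebraic sets, so Fact 3 computes them. The Taylor method computes the fixed invertible matrix that takes initial vectors to these values. Solving this linear system to $O(m)$ bits completes the algorithm. $\square$
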